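\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Lower Complexity Bounds for ADMM-Type Methods in Constrained Parabolic Optimal Distributed Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) solves a constrained parabolic control problem by alternating between a linear step that ignores the constraint and a pointwise step that ignores the state equation. We ask how many alternations are needed when the tracking weight $\gamma_d$ is large. We study a class of ADMM-type methods in which the linear steps are free of charge, in the worst case over the target and the starting point. If the parameters are prescribed independently of these two, then for \emph{every} state equation of the model the best error reduction in $n$ iterations, in a weighted primal-dual norm, is exactly $((\sqrt\kappa-1)/(\sqrt\kappa+1))^n$. Here $\kappa$ is the condition number of the reduced Hessian. A constant penalty attains this value, and no penalty schedule or linear preconditioner improves it. We then let scalar penalties and inner solvers, taken to be functions of the Hessian, adapt to the instance within an arbitrary fixed bound. For the constant-coefficient heat equation controlled on a whole cube, a small relative error $\varepsilon$ still requires at least of order $(\sqrt{\gamma_d}\log(1/\varepsilon))^{1/3}$ iterations. For the worst reaction coefficient in dimension $d$, the exponent $1/3$ becomes $(d+2)/(d+4)$. This last exponent is sharp in a stated range of accuracies when the computation of scalar coefficients is not charged. We also prove lower bounds for prescribed parameters on a fixed mesh and, for exact ADMM with a symmetric box and no sparsity term, from the zero initial guess.
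\end{abstract}

\section{Introduction}\label{sec:intro}

Distributed control of diffusion processes leads to large nonsmooth optimization problems. They become ill-conditioned when accurate tracking is demanded, so a central aim is to find solvers whose iteration counts do not deteriorate in that limit. We consider the problem
\begin{equation}\label{eq:obj}
\min_{a\le u\le b}\ \frac{\gamma_d}{2}\iint_Q|y(u)-y_d|^2\,dx\,dt+\frac12\iint_G|u|^2\,dx\,dt+\gamma_s\iint_G|u|\,dx\,dt,
\end{equation}
where the state $y(u)$ solves
\begin{equation}\label{eq:state}
\partial_ty-\nu\Delta y+a_0y=\chi_Gu\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0 .
\end{equation}
Here $\Omega\subset\mathbb R^d$ is a bounded domain, $\Omega_{\rm sub}\subset\Omega$ is open and nonempty, $Q=\Omega\times(0,T)$ and $G=\Omega_{\rm sub}\times(0,T)$. The constants satisfy $\gamma_d,\nu>0$, $\gamma_s\ge0$ and $a<b$. The data satisfy $0\le a_0\in L^\infty(Q)$, $y_0\in L^2(\Omega)$ and $y_d\in L^2(Q)$.

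Without the bounds and the sparsity term, there are preconditioners that are robust in $\gamma_d$ \cite{PSW}. With them, semismooth Newton methods converge superlinearly near the solution \cite{HIK}, but their linear systems and preconditioners change with the active set \cite{PST}.

ADMM avoids this difficulty because its linear subproblem does not involve the constraint. Glowinski, Song, Yuan and Yue \cite{GSYY} developed an inexact version for parabolic control. Song, Yang, Yang and Yuan \cite{SYYY} treated \eqref{eq:obj} with variable penalties and inner conjugate gradient (CG) iterations, and proved linear convergence. Their contraction factor tends to one as $\gamma_d\to\infty$, and their Remark~2 leaves open how inner accuracy should be traded against outer speed. This leads to the question studied here. How much can penalties, inner solvers and extrapolation gain, as long as the state equation and the constraint are kept apart?

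There are reasons to expect a large gain. Let $\kappa$ be the condition number of the smooth part of the objective. The known tight rates, which give of order $\sqrt\kappa$ iterations per digit, concern constant parameters and abstract examples \cite{GB,NLRPJ}. For two commuting linear operators, cycling the penalty lowers $\sqrt\kappa$ to $\log\kappa$ \cite{PR,BV}, and adaptive penalties \cite{HYW} are often very effective in practice. The lower bounds we know for broad classes of methods use specially constructed functions or matrices \cite{Nes04,WS,OX}; see \cite{UTDT,CSYZZ} for recent related results. They do not apply to \eqref{eq:obj}, where the quadratic part comes from a given parabolic equation and the nonsmooth part is an explicit pointwise function.

We show that the active set alone makes the problem hard. All our results concern the class of methods defined in Section~\ref{sec:framework}.

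Our first aim is to settle the case of parameters that do not depend on the target or the starting point. For every equation \eqref{eq:state} and every $n$, Theorem~\ref{thm:exact} gives the exact optimal worst-case error reduction, even when arbitrary bounded linear operators may be applied between the pointwise steps. For $a=-b$ and $\gamma_s=0$, Theorem~\ref{thm:zero} shows that the same number limits the linear rate of exact ADMM started from zero. Theorem~\ref{thm:mesh} shows that the order $\sqrt\kappa$ persists for mass-lumped discretizations on which the Hessian has a bounded diagonal.

Our second aim is to measure the value of adaptivity. We let scalar penalties and functions of the Hessian depend on the instance in any way, subject to an arbitrary fixed bound. For the constant-coefficient heat equation controlled on a whole cube, the number of iterations still grows at least like $\gamma_d^{1/6}$ (Theorem~\ref{thm:cube}). Hence no such method is robust in $\gamma_d$. In the worst case over $a_0$, it grows like $\gamma_d^{(d+2)/(2d+8)}$ up to a logarithmic factor, where the upper bound does not charge for computing scalar coefficients (Theorem~\ref{thm:adaptive}).

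The hard instances have finely mixed active and inactive sets. Except in Theorem~\ref{thm:zero}, the starting point is chosen together with the target and lies close to the solution. The proofs borrow four ideas:
\begin{itemize}
\item symmetrization of polynomials in Boolean variables \cite{MP,NS};
\item reduction of methods with prescribed coefficients to polynomial approximation \cite{AS};
\item replacement of fine mixtures by volume fractions \cite{All};
\item tridiagonal worst cases \cite{Nes04}.
\end{itemize}

Section~\ref{sec:framework} defines the methods and the measure of complexity. Section~\ref{sec:analysis} contains the analysis in function space, Section~\ref{sec:mesh} treats the discretized problem, and Section~\ref{sec:conclusion} concludes.

\section{Algorithmic framework}\label{sec:framework}

Let $U=L^2(G)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Write the control-to-state map as $S(u)=\bar Su+S(0)$, where $\bar S:U\to L^2(Q)$ is linear, compact and injective. Put
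\[
K=\gamma_d\bar S^*\bar S,\qquad A=I+K,\qquad \kappa=\|A\|>1,\qquad g=\gamma_d\bar S^*(y_d-S(0)),
\]
and
\[
q(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
Up to a constant, \eqref{eq:obj} is the minimization of $J+R$, where
\[
J(u)=\tfrac12\langle Au,u\rangle-\langle g,u\rangle,\qquad R(u)=\gamma_s\|u\|_{L^1(G)}+I_{\mathcal C}(u),
\]
and $I_{\mathcal C}$ is the indicator function of $\{a\le u\le b\}$. Since $\bar S$ is injective, the targets $y_d\in C_c^\infty(Q)$ produce a dense set of vectors $g\in U$. The map $\prox_{R/\beta}$ is soft thresholding followed by projection onto $[a,b]$, applied pointwise.

We call $v=(z,\lambda)$ \emph{admissible} if $-\lambda\in\partial R(z)$. The solution is $v^*=(u^*,\lambda^*)$ with $\lambda^*=DJ(u^*)=Au^*-g$. We measure the error by
\[
E(v)=\big\|(z-u^*)-\kappa^{-1/2}(\lambda-\lambda^*)\big\| .
\]
For admissible $v$ we have $\langle z-u^*,\lambda-\lambda^*\rangle\le0$, and therefore
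\begin{equation}\label{eq:equiv}
\tfrac12E(v)^2\le\|z-u^*\|^2+\kappa^{-1}\|\lambda-\lambda^*\|^2\le E(v)^2,
\qquad
\|z-u^*\|\le\|\lambda-DJ(z)\| .
\end{equation}
Up to scaling, $E$ is thus within a factor $\sqrt2$ of the weighted norm of \cite{SYYY} with penalty $\sqrt\kappa$.

ADMM with penalties $\beta_k>0$ reads
\begin{equation}\label{eq:admm}
\begin{cases}
(A+\beta_k)u^k=g+\lambda^{k-1}+\beta_kz^{k-1},\\
z^k=\prox_{R/\beta_k}(u^k-\lambda^{k-1}/\beta_k),\\
\lambda^k=\lambda^{k-1}-\beta_k(u^k-z^k).
\end{cases}
\end{equation}
To cover its variants at once, we keep the pointwise step and allow any linear processing in between. Given an admissible $v^0$ with residual $r=\lambda^0-DJ(z^0)$, an \emph{ADMM-type method} computes, for $k=1,\dots,n$,
\begin{equation}\label{eq:frame}
\begin{cases}
w^k=F_{k,0}\,r+\sum_{j=1}^{k-1}F_{k,j}(z^j-z^0),\\
z^k=\prox_{R/\beta_k}(z^0-\lambda^0/\beta_k+w^k),\\
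\lambda^k=\lambda^0+\beta_k(z^k-z^0-w^k).
\end{cases}
\end{equation}
Its parameter list $\Pi=(\beta_k,F_{k,j})_{0\le j<k\le n}$ consists of positive numbers and bounded linear operators on $U$. Every $v^k=(z^k,\lambda^k)$ is admissible.

The scheme \eqref{eq:admm} has this form. Indeed, it corresponds to $w^k=(u^k-z^0)-(\lambda^{k-1}-\lambda^0)/\beta_k$, and
\begin{equation}\label{eq:shifted}
(A+\beta_k)(u^k-z^0)=r+(\lambda^{k-1}-\lambda^0)+\beta_k(z^{k-1}-z^0).
\end{equation}
The same holds if \eqref{eq:shifted} is solved inexactly by a linear iteration started at $u^{k-1}$, with $u^0=z^0$. Relaxation, momentum and the proximal gradient method also fit \eqref{eq:frame}.

An \emph{instance} is a target $y_d$ together with an admissible $v^0\ne v^*$. For a set $\cP$ of parameter lists we define
\begin{equation}\label{eq:W}
\cW_n(\cP)=\sup_{(y_d,v^0)}\ \inf_{\Pi\in\cP}\ \frac{E(v^n)}{E(v^0)} .
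\end{equation}
The infimum is taken after the instance is fixed. Hence a lower bound on $\cW_n(\cP)$ applies to every rule that selects parameters from $\cP$, even a rule that knows the solution. We consider two choices of $\cP$.

\begin{assumption}[prescribed parameters]\label{ass:pre}
$\cP=\{\Pi\}$ is a single list. It may depend on $n$ and on all problem data except $y_d$ and $v^0$.
\end{assumption}

\begin{assumption}[adaptive parameters]\label{ass:ad}
For some $\Gamma\ge1$, $\cP=\cP_\Gamma$ is the set of all lists with $\beta_k\in[1/\Gamma,\Gamma]$ and $F_{k,j}=f_{k,j}(K)$, where $f_{k,j}:[0,\infty)\to\mathbb R$ is $\Gamma$-Lipschitz and $|f_{k,j}(0)|\le\Gamma$.
\end{assumption}

By the Arzel\`a--Ascoli theorem, $\cP_\Gamma$ is compact in the norm topology. Our lower bounds will not depend on $\Gamma$.

\begin{remark}
A run of CG on \eqref{eq:shifted} applies a polynomial in $K$ to the current residual. This polynomial is determined by Ritz values in $[1+\beta_k,\kappa+\beta_k]$. So Assumption~\ref{ass:ad} covers the inexact ADMM of \cite{SYYY}, started with $u^0=z^0$, under any tolerance and penalty rules, provided the penalties stay in a compact subset of $(0,\infty)$ and the number of CG steps is bounded. It also covers exact solves and extrapolation with bounded coefficients. Neither assumption covers methods whose linear systems contain the current active set or pointwise weights computed from the iterates.
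\end{remark}

\section{Complexity analysis}\label{sec:analysis}

We first reduce $\cW_n$ to linear model problems and solve an extremal problem for polynomials. We then treat the two assumptions in turn.

\subsection{Preliminaries}

Let $\cI\subset G$ be measurable, let $P$ be multiplication by $\chi_\cI$, and put $P^\perp=I-P$. For $\bar r\in U\setminus\{0\}$, define $\hat w^k\in U$ and $e\in PU$ by
\begin{equation}\label{eq:lin}
\hat w^k=F_{k,0}\bar r+\sum_{j=1}^{k-1}F_{k,j}P\hat w^j,\qquad PAe=P\bar r .
\end{equation}
Set
\begin{equation}\label{eq:Ehat}
\hat E_n^2=\|P\hat w^n-e\|^2+\kappa^{-1}\|\beta_nP^\perp\hat w^n+Ae-\bar r\|^2 ,
\end{equation}
and let $\hat E_0>0$ be the same expression with $\hat w^n$ replaced by $0$.

\begin{lemma}\label{lem:lin}
If $\cP$ is compact, then $\cW_n(\cP)\ge\inf_{\Pi\in\cP}\hat E_n/\hat E_0$ for all $\cI$ and $\bar r$. Targets in $C_c^\infty(Q)$ suffice.
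\end{lemma}

\begin{proof}
Fix $\zeta\in(a,b)\setminus\{0\}$. Define the admissible pair $(z^0,\lambda^0)$ to be $(\zeta,-\gamma_s\operatorname{sign}\zeta)$ on $\cI$ and $(b,-\gamma_s-1)$ elsewhere. Consider the remainder
\[
N_\beta(w)=\prox_{R/\beta}(z^0-\lambda^0/\beta+w)-z^0-Pw .
\]
It vanishes wherever $|w|\le\min\{\zeta-a,\,b-\zeta,\,|\zeta|,\,1/\beta\}$, and $|N_\beta(w)|\le2|w|$ everywhere. Hence $\|N_\beta(\delta w)\|=o(\delta)$ as $\delta\to0$, uniformly for bounded $\beta$ and for $w$ in a compact subset of $U$.

By density, we can choose smooth targets for which $r=\delta\bar r+o(\delta)$. The vectors $\hat w^k$ range over a compact set as $\Pi$ ranges over $\cP$, and the proximal map is nonexpansive. Induction on $k$ therefore gives, uniformly in $\Pi$,
\[
w^k=\delta\hat w^k+o(\delta),\quad z^k=z^0+\delta P\hat w^k+o(\delta),\quad \lambda^k=\lambda^0-\delta\beta_kP^\perp\hat w^k+o(\delta).
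\]

To locate the solution, put $\bar w=\bar r-Ke$, so that $P\bar w=e$. The pair
\[
\tilde z=\prox_R(z^0-\lambda^0+\delta\bar w),\qquad \tilde\lambda=\lambda^0+\tilde z-z^0-\delta\bar w
\]
is admissible. It satisfies $\tilde z=z^0+\delta e+o(\delta)$ and $\tilde\lambda=\lambda^0+\delta(Ae-\bar r)+o(\delta)$, so $\tilde\lambda-DJ(\tilde z)=o(\delta)$. By \eqref{eq:equiv},
\[
u^*=z^0+\delta e+o(\delta),\qquad\lambda^*=\lambda^0+\delta(Ae-\bar r)+o(\delta).
\]
The two vectors in \eqref{eq:Ehat} have disjoint supports. Thus $E(v^n)=\delta\hat E_n+o(\delta)$ and $E(v^0)=\delta\hat E_0+o(\delta)$, and the claim follows.
\end{proof}

Next we let $\cI$ become a fine mixture with local density $\rho\in L^\infty(G)$, $0\le\rho\le1$. For $\Pi\in\cP_\Gamma$ define
\begin{equation}\label{eq:mix}
\tilde x^k=f_{k,0}(K)\bar r+\sum_{j=1}^{k-1}\big(f_{k,j}(K)-f_{k,j}(0)\big)(\rho x^j),\qquad
x^k=\tilde x^k+\sum_{j=1}^{k-1}f_{k,j}(0)x^j .
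\end{equation}
These will be the limiting values of $\hat w^k$ off $\cI$ and on $\cI$, respectively. The operator $K\rho$ has nonnegative spectrum, so the equation $\bar e+K(\rho\bar e)=\bar r$ has a unique solution. Set
\[
\bar E_n^2=\iint_G\rho\,|x^n-\bar e|^2+\kappa^{-1}\iint_G(1-\rho)\,|\beta_n\tilde x^n-\bar e|^2,
\]
and let $\bar E_0>0$ be the same expression with $x^n$ and $\tilde x^n$ replaced by $0$.

\begin{lemma}\label{lem:mix}
For all $\Gamma$, $\rho$ and $\bar r\neq0$, we have $\cW_n(\cP_\Gamma)\ge\inf_{\Pi\in\cP_\Gamma}\bar E_n/\bar E_0$.
\end{lemma}

\begin{proof}
Characteristic functions are weak-$*$ dense in $L^\infty(G;[0,1])$, so there are sets $\cI_m$ with $\chi_{\cI_m}\overset{*}{\rightharpoonup}\rho$. Let $P_m$ be the associated projections. Let $\Pi_m\in\cP_\Gamma$ minimize $\hat E_n$ for $\cI_m$, and pass to a subsequence with $\Pi_m\to\Pi$. Since $\|P_m\|\le1$, replacing $\Pi_m$ by $\Pi$ changes $\hat E_n$ by $o(1)$.

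For fixed $x\in U$ we have $P_mx\rightharpoonup\rho x$, and each operator $f_{k,j}(K)-f_{k,j}(0)$ is compact. Induction in \eqref{eq:lin} gives
\[
\hat w^k=P_mx^k+P_m^\perp\tilde x^k+o(1).
\]
Also $P_mAP_m\bar e-P_m\bar r=P_mK(P_m-\rho)\bar e\to0$. Since $A\ge I$, it follows that $e=P_m\bar e+o(1)$, and then
\[
Ae-\bar r=P_m^\perp(Ke-\bar r)=-P_m^\perp\bar e+o(1).
\]
Hence $\hat E_n\to\bar E_n$ and $\hat E_0\to\bar E_0$. Lemma~\ref{lem:lin} completes the proof.
\end{proof}

The last lemma supplies the exact constant.

\begin{lemma}\label{lem:poly}
Let $\kappa=1+\sigma>1$, $n\ge1$ and $\vartheta(\rho)=1/(1+\sigma\rho)$. There are nodes $\rho_0,\dots,\rho_n\in(0,1)$ and weights $\omega_i>0$ such that
\[
\mathcal N(p,\tilde p)^2=\sum_{i=0}^n\omega_i\Big[\rho_i\,(p-\vartheta)^2(\rho_i)+\kappa^{-1}(1-\rho_i)\,(\tilde p-\vartheta)^2(\rho_i)\Big]
\]
satisfies $\mathcal N(0,0)=1$ and $\mathcal N(p,\tilde p)\ge q(\kappa)^n$ for all real polynomials $p,\tilde p$ of degree less than $n$.
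\end{lemma}

\begin{proof}
Put $X=1-(1+\sigma\rho)p$ and $\tilde X=1-(1+\sigma\rho)\tilde p$. Both equal $1$ at $\rho=-1/\sigma$. Therefore
\[
Z(\rho)=\frac{\kappa\rho X(\rho)^2+(1-\rho)\tilde X(\rho)^2}{1+\sigma\rho}
\]
is a polynomial of degree at most $2n$. The bracket in the statement equals $\vartheta(\rho_i)Z(\rho_i)/\kappa$.

Write $q=q(\kappa)$, substitute $\rho(\zeta)=-(1-\zeta)^2/(4\zeta)$, and define
\[
H(\zeta)=\zeta^n\,\frac{\sqrt\kappa\,(1-\zeta)X(\rho(\zeta))+(1+\zeta)\tilde X(\rho(\zeta))}{\sqrt\kappa\,(1-\zeta)+(1+\zeta)} .
\]
The factor $\zeta^n$ removes the pole at $0$, and the denominator vanishes only at $1/q$. So $H$ is holomorphic near the closed unit disc. For $\zeta=e^{2\mathrm i\theta}$ we have
\[
\rho=\sin^2\theta,\qquad 1-\zeta=-2\mathrm ie^{\mathrm i\theta}\sin\theta,\qquad 1+\zeta=2e^{\mathrm i\theta}\cos\theta,
\]
which gives $|H(\zeta)|^2=Z(\rho)$. Moreover $\rho(q)=-1/\sigma$, so $H(q)=q^n$.

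Let $\mu$ be the image under $\zeta\mapsto\rho(\zeta)$ of the Poisson measure of the unit circle at the point $q$. It is a probability measure with support $[0,1]$. Since $|H|^2$ is subharmonic, $\int Z\,d\mu\ge q^{2n}$. The Gauss rule for $\mu$ with nodes $\rho_0,\dots,\rho_n\in(0,1)$ and weights $\mu_i>0$ integrates $Z$ exactly. Taking $\omega_i=\kappa\mu_i/\vartheta(\rho_i)$ gives $\mathcal N^2=\int Z\,d\mu$. Finally, $Z=1$ when $p=\tilde p=0$.
\end{proof}

\subsection{Complexity with prescribed parameters}

In this subsection $\sigma=\kappa-1$, and $\varphi$ is an eigenfunction with $K\varphi=\sigma\varphi$ and $\|\varphi\|=1$.

\begin{theorem}\label{thm:exact}
For every choice of the data in \eqref{eq:obj}--\eqref{eq:state} other than $y_d$, and every $n\ge1$,
\[
\min_\Pi\ \cW_n(\{\Pi\})=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{n},
\]
where the minimum is over all lists allowed by Assumption~\ref{ass:pre}. It is attained by the Peaceman--Rachford form of ADMM with the constant penalty $\sqrt\kappa$.
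\end{theorem}

\begin{proof}
The upper bound is known \cite{LM,GB}, and we recall the argument. Let $\beta=\sqrt\kappa$, compute $u^k$ as in \eqref{eq:admm}, and put
\[
\xi^k=2u^k-z^{k-1}-\lambda^{k-1}/\beta,\qquad z^k=\prox_{R/\beta}(\xi^k),\qquad\lambda^k=\beta(z^k-\xi^k).
\]
By \eqref{eq:shifted}, this has the form \eqref{eq:frame}. It satisfies
\[
(z^k-u^*)-\frac{\lambda^k-\lambda^*}{\beta}=(\beta-A)(\beta+A)^{-1}\Big[(z^{k-1}-u^*)+\frac{\lambda^{k-1}-\lambda^*}{\beta}\Big].
\]
The operator on the right has norm at most $q(\kappa)$. By admissibility, the bracket has norm at most $E(v^{k-1})$. Hence $E(v^k)\le q(\kappa)E(v^{k-1})$.

For the lower bound, fix $\Pi$ and take $\bar r=\varphi$. Partition $G$ into finitely many cells $C_l$. Let $\cI$ contain each cell independently with probability $\rho$, and write $\EE_\rho$ for the expectation. By \eqref{eq:lin}, $\hat w^n$ is a polynomial of total degree less than $n$ in the indicator variables of the cells. A monomial in $j$ distinct variables has expectation $\rho^j$. Since $P=0$ for $\rho=0$ and $P^\perp=0$ for $\rho=1$, we obtain
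\begin{equation}\label{eq:sym}
\EE_\rho\langle\varphi,P\hat w^n\rangle=\rho\,p(\rho),\qquad
\EE_\rho\langle\varphi,\beta_nP^\perp\hat w^n\rangle=(1-\rho)\,\tilde p(\rho),
\end{equation}
with polynomials $p,\tilde p$ of degree less than $n$.

We now show that the solution $e$ is governed by the rational function $\vartheta=\vartheta(\rho)$. Let $\Delta=\|K(P-\rho)\varphi\|$. From $PA(\vartheta P\varphi)-P\varphi=\vartheta PK(P-\rho)\varphi$ and $Ae-\varphi=P^\perp(Ke-\varphi)$, we get
\begin{equation}\label{eq:conc}
\|e-\vartheta P\varphi\|\le\Delta,\qquad\|Ae-\varphi+\vartheta P^\perp\varphi\|\le\kappa\Delta .
\end{equation}
Independence gives $\EE_\rho\Delta^2=\rho(1-\rho)\sum_l\|K(\chi_{C_l}\varphi)\|^2$. This sum tends to zero as $\max_l|C_l|\to0$. For operators of finite rank, that follows from
\[
\sum_l\langle\psi,\chi_{C_l}\varphi\rangle^2\le\|\psi\|^2\max_l\|\chi_{C_l}\varphi\|^2 .
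\]
For $K$ it then follows by approximation in norm, because $\sum_l\|\chi_{C_l}\varphi\|^2=1$.

Since $\EE_\rho\|P\varphi\|^2=\rho$, the Cauchy--Schwarz inequality and \eqref{eq:sym} yield
\[
\EE_\rho\|P(\hat w^n-\vartheta\varphi)\|^2\ge\rho\,(p-\vartheta)^2,\qquad
\EE_\rho\|P^\perp(\beta_n\hat w^n-\vartheta\varphi)\|^2\ge(1-\rho)(\tilde p-\vartheta)^2 .
\]
Both are equalities when $\hat w^n$, $p$ and $\tilde p$ are replaced by $0$. With the nodes and weights of Lemma~\ref{lem:poly}, the bounds \eqref{eq:conc} and the triangle inequality give
\[
\Big(\sum_i\omega_i\EE_{\rho_i}\hat E_n^2\Big)^{1/2}\ge q(\kappa)^n-o(1),\qquad
\Big(\sum_i\omega_i\EE_{\rho_i}\hat E_0^2\Big)^{1/2}\le1+o(1)
\]
as the partition is refined. So some set $\cI$ has $\hat E_n/\hat E_0\ge q(\kappa)^n-o(1)$, and Lemma~\ref{lem:lin} applies.
\end{proof}

We have
\begin{equation}\label{eq:logq}
\log\frac1{q(1+\sigma)}=2\operatorname{arsinh}\frac1{\sqrt\sigma}\le\frac2{\sqrt\sigma}.
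\end{equation}
Hence every prescribed method needs at least $\frac12\|\bar S\|\sqrt{\gamma_d}\,\log(1/\varepsilon)$ iterations to guarantee a relative error $\varepsilon$.

The next result shows that a specially chosen starting point is not needed to limit the linear rate of ADMM itself.

\begin{theorem}\label{thm:zero}
Let $a=-b$ and $\gamma_s=0$, and let $(\beta_k)_{k\ge1}$ be any prescribed positive sequence. Suppose that \eqref{eq:admm}, started from $v^0=0$, satisfies $E(v^k)\le C\tilde q^{\,k}E(v^0)$ for all $k$ and all targets. Then $\tilde q\ge q(\kappa)$.
\end{theorem}

\begin{proof}
We may assume $\tilde q<1$. By continuity, the estimate holds for all $g\in U$. Also $E(v^0)\le(\kappa+2)\|g\|$. The kernel of $\bar S$ is dominated by the free heat kernel, which lies in $L^s(\mathbb R^d\times(0,T))$ for some $s>1$. Applying Young's inequality repeatedly to $\varphi=\sigma^{-j}K^j\varphi$ shows that $\varphi\in L^\infty(G)$.

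Fix $M>b(1+\beta_1)$, and run \eqref{eq:admm} on the scalar problem with $K=0$ and $g=M$. This gives $z^k=b$ and $\lambda^k=-\ell_k$ for $k\ge1$, where $0<\ell_1\le M-b$ and
\[
\ell_k=\frac{\ell_{k-1}+\beta_k(M-b)}{1+\beta_k}\qquad(k\ge2).
\]
In particular, $\ell_k\ge\ell_1$ for all $k$.

Fix $\eta\in(0,\frac12)$ and a constant density $\rho\in[\eta,1-\eta]$. For $\bar r=\varphi$, the recursion \eqref{eq:mix} gives $x^k=p_k(\rho)\varphi$ and $\beta_k\tilde x^k=\tilde p_k(\rho)\varphi$, with polynomials of degree less than $k$. Let $Y_n$ be the maximum of $1$ and of $|p_k|,|\tilde p_k|$ on $[\eta,1-\eta]$ for $k\le n$. Put
\[
\delta=\frac{\min\{b,\ell_1\}}{\|\varphi\|_\infty Y_n}.
\]
Using thin stripes, choose $s_m:G\to\{0,\pm1\}$ with $s_m\rightharpoonup0$ such that the indicator of $\cI_m=\{s_m=0\}$ tends weak-$*$ to $\rho$. Take $g=Ms_m+\delta\varphi$.

For continuous $f$ we have $f(K)s_m=f(0)s_m+o(1)$. We claim that, for $1\le k\le n$,
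\begin{align*}
w^k&=(b+\ell_k/\beta_k)s_m+\delta(P_mx^k+P_m^\perp\tilde x^k)+o(1),\\
z^k&=bs_m+\delta p_kP_m\varphi+o(1),\qquad \lambda^k=-\ell_ks_m-\delta\tilde p_kP_m^\perp\varphi+o(1).
\end{align*}
The first line follows from the formulas for the earlier $z^j$, as in Lemma~\ref{lem:mix}. The second follows from the first, because the choice of $\delta$ keeps the leading term of $w^k$ inside $[-b,b]$ on $\cI_m$ and at or beyond the bound $bs_m$ elsewhere.

The pair $\big(bs_m+\delta\vartheta P_m\varphi,\ -(M-b)s_m-\delta\vartheta P_m^\perp\varphi\big)$ is admissible and has residual $o(1)$. By \eqref{eq:equiv}, it equals $v^*+o(1)$. Let $m\to\infty$ in the assumed estimate, using \eqref{eq:equiv} and $\langle s_m,\varphi\rangle\to0$. We obtain
\[
|p_n-\vartheta|+|\tilde p_n-\vartheta|\le C'\tilde q^{\,n}Y_n\quad\text{on }[\eta,1-\eta],
\]
with $C'$ independent of $n$. Once $C'\tilde q^{\,n}\le\frac12$, this implies $Y_n\le\max\{Y_{n-1},2\}$, so $Y_n$ is bounded.

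Thus $1-(1+\sigma\rho)p_n$ is $O(\tilde q^{\,n})$ on $[\eta,1-\eta]$. It has degree at most $n$ and equals $1$ at $\rho=-1/\sigma$. The extremal property of Chebyshev polynomials gives $\tilde q\ge q(\kappa_\eta)$ with $\kappa_\eta=(1+\sigma(1-\eta))/(1+\sigma\eta)$. Let $\eta\to0$.
\end{proof}

\subsection{Complexity with adaptive parameters}

An adaptive rule can tune itself to a single density. We therefore place many densities in one instance, beginning with the setting of Examples~1 and~3 in \cite{SYYY}.

\begin{theorem}\label{thm:cube}
Let $\Omega_{\rm sub}=\Omega=(0,1)^d$, let $a_0\ge0$ be constant, and put $\mu_j=\nu\pi^2((2j+1)^2+d-1)+a_0$. There is an absolute constant $c\in(0,1)$ such that, under Assumption~\ref{ass:ad}, for all $\Gamma$ and all $n\ge1$,
\[
\cW_n(\cP_\Gamma)\ge c\,\exp\Big(-\frac{48\,n\,(\mu_n+\pi/T)}{\sqrt{\gamma_d}}\Big).
\]
In particular, $\cW_n(\cP_\Gamma)\le\varepsilon\le c^2$ requires $n\ge c'\big(\sqrt{\gamma_d}\log(1/\varepsilon)\big)^{1/3}$, where $c'>0$ depends only on $d,\nu,a_0,T$.
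\end{theorem}

\begin{proof}
Take $\rho=\sin^2(\pi(x_1-\frac12))$, and consider the orthonormal Dirichlet eigenfunctions
\[
c_j(x)=2^{d/2}\cos\big((2j+1)\pi(x_1-\tfrac12)\big)\prod_{i=2}^d\sin(\pi x_i),\qquad j\ge0,
\]
of $-\nu\Delta+a_0$, with eigenvalues $\mu_j$. We have $\rho c_j=\frac14(2c_j-c_{j-1}-c_{j+1})$ with $c_{-1}=c_0$. So for $h=\sum_jh_j(t)c_j$,
\[
\langle\rho h,h\rangle=\tfrac14\sum_{j\ge0}\|h_j-h_{j+1}\|^2 .
\]
The operator $K$ acts on each mode separately. On mode $j$, the quadratic form of its inverse is
\[
k_j(h_j)=\gamma_d^{-1}\|-h_j'+\mu_jh_j\|^2=\gamma_d^{-1}\big(\|h_j'\|^2+\mu_j^2\|h_j\|^2+\mu_jh_j(0)^2\big),
\]
defined for $h_j\in H^1(0,T)$ with $h_j(T)=0$. Put $\epsilon_j=(\mu_j^2+\pi^2/T^2)/\gamma_d$. This sequence is increasing and satisfies $\epsilon_{2j}\le16\epsilon_j$. Poincar\'e's inequality gives $k_j(h_j)\ge\frac14\epsilon_j\|h_j\|^2$.

Let $\psi(t)=\sqrt{2/T}\sin(\pi t/T)$ and $\bar r=K(\psi c_0)$. Then $\bar e=\sum_je_jc_j$ is the unique minimizer of $\mathfrak b(h)-2\langle\psi,h_0\rangle$, where
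\[
\mathfrak b(h)=\sum_jk_j(h_j)+\langle\rho h,h\rangle .
\]
Replacing each $h_j$ by $|h_j|$ does not increase this functional, so $e_j\ge0$. Put
\[
s_j=\langle\psi,e_j\rangle\ge0,\qquad D_m=\sum_{j\ge m}(s_j-s_{j+1})^2 .
\]
From $\mathfrak b(\bar e)=s_0$ and $\|K\|\le\kappa$, we get
\[
\bar E_0^2\le s_0,\qquad D_0\le4s_0,\qquad\sum_{j\ge m}s_j^2\le\frac{4s_0}{\epsilon_m}.
\]
Consequently,
\begin{equation}\label{eq:agmon}
s_m^2=\sum_{j\ge m}(s_j-s_{j+1})(s_j+s_{j+1})\le4\sqrt{D_ms_0/\epsilon_m}\,.
\end{equation}

By \eqref{eq:mix}, $x^n$ contains only the modes $j<n$, whatever the parameters are. Fix $m\ge n$ and put $\theta=m\sqrt{\epsilon_m}$. Then $\bar E_n^2\ge D_m/4$, and \eqref{eq:agmon} gives
\begin{equation}\label{eq:ratio}
\frac{\bar E_n}{\bar E_0}\ge\frac{s_m^2\sqrt{\epsilon_m}}{8s_0}.
\end{equation}
We first bound $s_0$ from above. By \eqref{eq:agmon}, $s_m^2\le8ms_0/\theta$. Since $s_0^2\le2s_m^2+2mD_0$, it follows that
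\begin{equation}\label{eq:s0}
s_0\le8m(2+\theta)/\theta .
\end{equation}

Next we bound $s_m$ from below. Test the Euler equation with $\psi c_j$. Integration by parts gives
\[
\langle e_j',\psi'\rangle=(\pi/T)^2s_j-e_j(0)\psi'(0)\le(\pi/T)^2s_j .
\]
With $s_{-1}=s_0$, we obtain
\[
(2+4\epsilon_j)s_j-s_{j-1}-s_{j+1}\ge4\delta_{j0}.
\]
Let $\eta=8\sqrt{\epsilon_m}$. For $j\le2m$ we have $2+4\epsilon_j\le2+\eta^2\le2\cosh\eta$. Compare $(s_j)$ with the solution of the constant-coefficient recursion that vanishes at $j=2m$. The discrete maximum principle gives
\begin{equation}\label{eq:sm}
s_m\ge\frac{4\sinh(\eta m)}{\sinh(\eta(2m+1))-\sinh(2\eta m)}\ge4me^{-3\eta m}=4me^{-24\theta}.
\end{equation}
Inserting \eqref{eq:s0} and \eqref{eq:sm} into \eqref{eq:ratio} yields
\[
\frac{\bar E_n}{\bar E_0}\ge\frac{\theta^2}{4(2+\theta)}\,e^{-48\theta}.
\]

Choose the smallest $m\ge n$ with $\theta\ge1/64$. If $m>n$, then $\theta\le8(m-1)\sqrt{\epsilon_{m-1}}<1/8$. In all cases $\theta\le\frac18+n\sqrt{\epsilon_n}$, and Lemma~\ref{lem:mix} gives the first claim. The second follows because $\mu_n+\pi/T\le Cn^2$.
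\end{proof}

If the reaction coefficient is also chosen in the worst way, the exponent can be determined. In the rest of this subsection, $c$ and $C$ denote positive constants that depend only on $\Omega$, $\Omega_{\rm sub}$, $T$ and $\nu$. The matching upper bound needs an eigenvalue estimate that is uniform in $a_0$.

\begin{lemma}\label{lem:weyl}
For every $0\le a_0\in L^\infty(Q)$, the eigenvalues of $K$, in decreasing order, satisfy $\sigma_j\le C\gamma_d\,j^{-4/(d+2)}$.
\end{lemma}

\begin{proof}
It suffices to treat $G=Q$. Let $S_\mu$ be the operator $\bar S$ for the coefficient $a_0+\mu$, so that $S_0=S_\mu(I+\mu S_0)$. Let $1/\mu$ be the $j$-th singular value of $S_0$. On some $j$-dimensional subspace we have $\|u\|\le\mu\|S_0u\|$, and there
\[
\|(I+\mu S_0)u\|\le2\mu\|S_\mu(I+\mu S_0)u\| .
\]
As $I+\mu S_0$ is injective, $S_\mu$ has at least $j$ singular values that are not smaller than $1/(2\mu)$.

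Fix an even integer $p>(d+2)/2$. The $p$-th power of the Schatten $p$-norm is an integral of products of kernels. The kernel of $S_\mu$ lies between $0$ and the free heat kernel multiplied by $e^{-\mu t}$. We now use the inequality
\[
\|f_1(x)f_2(-\mathrm i\nabla)\|_p\le(2\pi)^{-N/p}\|f_1\|_{L^p}\|f_2\|_{L^p}\qquad\text{on }L^2(\mathbb R^N),\ p\ge2,
\]
from \cite[Theorem~4.1]{Sim}, with $N=d+1$ and $f_1=\chi_Q$. It gives
\[
j(2\mu)^{-p}\le\|S_\mu\|_p^p\le C\iint\big|\mathrm i\omega+\nu|\xi|^2+\mu\big|^{-p}\,d\xi\,d\omega=C\mu^{(d+2)/2-p}.
\]
Hence $1/\mu\le Cj^{-2/(d+2)}$, which is the claim.
\end{proof}

\begin{theorem}\label{thm:adaptive}
Under Assumption~\ref{ass:ad}, let $\cW_n^*(\Gamma)$ be the supremum of $\cW_n(\cP_\Gamma)$ over all $0\le a_0\in L^\infty(Q)$, and let $n\ge1$.
\begin{enumerate}
\item[(i)] For every $\Gamma$, we have $\cW_n^*(\Gamma)\ge\exp\big(-Cn^{(d+4)/(d+2)}/\sqrt{\gamma_d}\big)$.
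\item[(ii)] For $\Gamma\ge3^n$, we have
\[
\cW_{n+1}^*(\Gamma)\le3(1+\gamma_dT^2)^{3/2}\exp\big(-c\min\{n,\ n^{(d+4)/(d+2)}/\sqrt{\gamma_d}\}\big).
\]
\end{enumerate}
Consequently, if $\gamma_d\ge2$ and $\log\gamma_d\le\log(1/\varepsilon)\le\gamma_d^{(d+2)/4}$, then the least $n$ with $\cW_n^*(\Gamma)\le\varepsilon$ for some $\Gamma$ lies between two constant multiples of
\[
\big(\sqrt{\gamma_d}\,\log(1/\varepsilon)\big)^{(d+2)/(d+4)} .
\]
\end{theorem}

\begin{proof}
(i) With $\ell=cn^{-1/(d+2)}\le1$, the set $G$ contains pairwise disjoint closed translates $B_0,\dots,B_n$ of $[0,\ell]^d\times[0,\ell^2]$. Let $a_0=1$ on these boxes and $a_0=1+M$ elsewhere. Denote the resulting operators by $\bar S_M$ and $K_M$.

By the Feynman--Kac formula, the kernel of $\bar S_M$ is the free heat kernel times the Brownian bridge expectation of $\exp(-\int a_0)$ over paths that stay in $\Omega$. As $M\to\infty$, it decreases to the kernel in which only paths whose graph stays in $\bigcup_iB_i$ contribute. Such a graph is connected, so it lies in a single box.

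This convergence holds in operator norm. The part of each kernel with time lag below $\delta$ has norm at most $\delta$, and the remaining part converges in Hilbert--Schmidt norm by dominated convergence. Hence $K_M\to K_\infty$ in norm, where $K_\infty$ is a direct sum of $n+1$ translates of one compact operator, extended by zero.

On each box, the limit kernel dominates the Dirichlet heat kernel of the cube with reaction coefficient $1$. Testing with the first spatial eigenfunction gives $\sigma:=\|K_\infty\|\ge c\gamma_d\ell^4$. Let $\varphi_i$ be normalized eigenfunctions of $K_\infty$ for $\sigma$, supported in $B_i$. Take the nodes and weights of Lemma~\ref{lem:poly} for $\kappa=1+\sigma$, and put
\[
\rho=\sum_i\rho_i\chi_{B_i},\qquad\bar r=\sum_i\sqrt{\omega_i}\,\varphi_i .
\]
With $K=K_\infty$, the recursion \eqref{eq:mix} gives, for any parameters,
\[
x^n=\sum_i\sqrt{\omega_i}\,p(\rho_i)\varphi_i,\quad
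\beta_n\tilde x^n=\sum_i\sqrt{\omega_i}\,\tilde p(\rho_i)\varphi_i,\quad
\bar e=\sum_i\sqrt{\omega_i}\,\vartheta(\rho_i)\varphi_i .
\]
The polynomials $p,\tilde p$ have degree less than $n$ and do not depend on $i$. Thus $\bar E_0=1$ and $\bar E_n\ge q(1+\sigma)^n$.

On a bounded interval, the functions in Assumption~\ref{ass:ad} can be approximated to any accuracy by finitely many polynomials. So $\bar E_n$ and $\bar E_0$ depend continuously on $K$, uniformly over the parameters. Apply Lemma~\ref{lem:mix} to $K_M$ and let $M\to\infty$. This gives $\cW_n^*(\Gamma)\ge q(1+\sigma)^n$, and \eqref{eq:logq} yields (i).

(ii) We apply the greedy subspace method \cite{DT} to a dual problem. The analysis combines a potential of the kind used in \cite{KV} with a determinant bound in the spirit of \cite{Kap}. Let
\[
\mathcal D(p)=\tfrac12\|p\|^2+\big(\tfrac12\|\cdot\|^2+R\big)^*(g-K^{1/2}p).
\]
Its gradient is $p-K^{1/2}\prox_R(g-K^{1/2}p)$, and its minimizer is $p^*=K^{1/2}u^*$. Moreover,
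\begin{equation}\label{eq:dual}
\tfrac12\|h\|^2\le\mathcal D(p+h)-\mathcal D(p)-\langle\nabla\mathcal D(p),h\rangle\le\tfrac12\langle Ah,h\rangle .
\end{equation}
Put $p_1=K^{1/2}z^0$. Let $p_k$ minimize $\mathcal D$ on $X_k=p_1+\operatorname{span}\{h_1,\dots,h_{k-1}\}$, where $h_k=\nabla\mathcal D(p_k)$, and let $z^k=\prox_R(g-K^{1/2}p_k)$. The gradients $h_k$ are mutually orthogonal. If one of them vanishes, the method has reached the solution and stays there, so we assume that none does.

We check that this is a method of the form \eqref{eq:frame}, with $\beta_k=1$ and $w^k=r-K^{1/2}(p_k-p_1)$. For $i<k$, the inequality $\mathcal D(p_k)\le\mathcal D(p_i)$ and \eqref{eq:dual} give $\|p_k-p_i\|\le2\|h_i\|$. Since $h_i\perp p_i-p_1$, the coefficient of $h_i$ in $p_k-p_1$ is at most $2$ in modulus. Also $h_i=(p_i-p_1)-K^{1/2}(z^i-z^0)$. By induction,
\[
w^k=r-\sum_{j<k}c_{k,j}K(z^j-z^0),\qquad\sum_j|c_{k,j}|<3^{k-1}.
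\]
So the parameters of the first $n+1$ steps belong to $\cP_\Gamma$.

Let $A_k$ be the matrix of the form $\langle A\cdot,\cdot\rangle$ in the orthonormal system $(h_i/\|h_i\|)_{i\le k}$. Put $L_k=\det A_k/\det A_{k-1}\ge1$, with $\det A_0=1$, and
\[
\Phi_k=\mathcal D(p_k)-\mathcal D(p^*)+\tfrac12\operatorname{dist}(p^*,X_k)^2,\qquad
\alpha_k=\frac{\langle h_k,p_k-p^*\rangle}{\|h_k\|}.
\]
The left inequality in \eqref{eq:dual} gives $\Phi_k\le\alpha_k\|h_k\|$. Minimizing the right one over $\operatorname{span}\{h_1,\dots,h_k\}$ shows that $\mathcal D$ decreases by at least $\|h_k\|^2/(2L_k)$. The squared distance decreases by $\alpha_k^2$. Therefore
\[
\Phi_k-\Phi_{k+1}\ge\frac{\|h_k\|^2}{2L_k}+\frac{\alpha_k^2}2\ge\frac{\Phi_k}{\sqrt{L_k}}.
\]
Let $s=4/(d+2)$. Eigenvalue interlacing, Lemma~\ref{lem:weyl} and $n^n/n!\le e^n$ give
\[
\prod_{k\le n}L_k=\det A_n\le\prod_{j\le n}(1+\sigma_j)\le\Lambda^n,\qquad\Lambda=e^s(1+C\gamma_dn^{-s}).
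\]
By the inequality of arithmetic and geometric means, $\sum_{k\le n}L_k^{-1/2}\ge n/\sqrt\Lambda$. Hence $\Phi_{n+1}\le e^{-n/\sqrt\Lambda}\Phi_1$.

Finally, $\Phi_1\le\kappa^2E(v^0)^2$. Since $\prox_R$ and $I-\prox_R$ are nonexpansive,
\[
E(v^k)\le2\sqrt\kappa\,\|p_k-p^*\|\le2\sqrt{2\kappa\Phi_k}\,.
\]
Together with $\kappa\le1+\gamma_dT^2$, this proves (ii). The last assertion follows by solving (i) and (ii) for $n$.
\end{proof}

\begin{remark}
The method in (ii) applies $K$ once per iteration. Its subspace minimizations need further pointwise evaluations, which \eqref{eq:W} does not count. Its role is to show that (i) cannot be improved for this measure of complexity. The coefficients $a_0$ used in (i) are bounded, but not uniformly so.
\end{remark}

\begin{remark}
These results give a worst-case answer to the question in \cite[Remark~2]{SYYY}. The lower bounds allow exact solution of the linear subproblems. Yet the accelerated proximal gradient method \cite{Nes13} needs only $O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations, each with $O(1)$ state and adjoint solves. So for prescribed parameters, $\kappa\ge2$ and $\varepsilon\le1/\kappa$, accurate inner solves lower the optimal worst-case number of outer iterations by at most a constant factor. The same holds in the setting and range of Theorem~\ref{thm:adaptive}. This does not exclude large gains on particular targets.
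\end{remark}

\section{The discretized problem}\label{sec:mesh}

The sets used so far may be arbitrarily fine. We now show that, for prescribed parameters, the order $\sqrt\kappa$ already appears on ordinary meshes.

Let $U$ be a finite-dimensional control space with basis $(\psi_l)$, and suppose that the inner product and $R$ are both discretized by mass lumping. Then the $\psi_l$ are orthogonal and $\prox_{R/\beta}$ acts on each coefficient separately. We assume that the discrete operator $\bar S$ is injective. This holds for backward Euler time stepping when the controls are nodal functions from the finite element state space. We define $A$, $\kappa$, $E$ and $\cW_n$ as before. Lemma~\ref{lem:lin} holds with the same proof, with $\cI$ now a set of indices. Put
\[
\alpha=\max_l\frac{\langle A\psi_l,\psi_l\rangle}{\|\psi_l\|^2}.
\]

\begin{theorem}\label{thm:mesh}
In this setting and under Assumption~\ref{ass:pre}, $\cW_n(\{\Pi\})\le\frac13$ implies $n\ge\frac18\sqrt{\kappa/\alpha}$.
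\end{theorem}

\begin{proof}
We may assume $\kappa\ge6\alpha$, since otherwise the claim is trivial. Let $\bar r=\varphi$, where $A\varphi=\kappa\varphi$ and $\|\varphi\|=1$. For any $\cI$, put $s=\langle\varphi,e\rangle=\langle Ae,e\rangle$. Then $\|e\|^2\le s$ and
\[
\|Ae-\varphi\|^2\le\kappa s-2\kappa s+1=1-\kappa s .
\]
Hence $0\le1-\kappa s\le1$ and $\hat E_0^2\le1/\kappa$. Lemma~\ref{lem:lin} gives $\hat E_n\le\hat E_0/3$. Testing the second vector in \eqref{eq:Ehat} with $\varphi$ yields
\begin{equation}\label{eq:or}
\big|\langle\varphi,\beta_nP^\perp\hat w^n\rangle-(1-\kappa s)\big|\le\tfrac13\qquad\text{for every }\cI .
\end{equation}

Let $\cI$ contain each index independently with probability $\rho$. The vector $e$ is the best approximation of $\varphi/\kappa$ from $PU$ in the $A$-norm, and $1-\kappa s=\kappa\|e-\varphi/\kappa\|_A^2$. For $\rho>0$, comparison with $P\varphi/(\kappa\rho)$ gives
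\[
\EE_\rho(1-\kappa s)\le\frac{\EE_\rho\|(P-\rho)\varphi\|_A^2}{\kappa\rho^2}\le\frac{\alpha}{\kappa\rho}.
\]
As in \eqref{eq:sym}, $f(\rho)=\EE_\rho\langle\varphi,\beta_nP^\perp\hat w^n\rangle$ is a polynomial of degree at most $n$. By \eqref{eq:or},
\[
f(0)\ge\tfrac23,\qquad f(6\alpha/\kappa)\le\tfrac12,\qquad|f-\tfrac12|\le\tfrac56\ \text{ on }[0,1].
\]
Markov's inequality for polynomials gives $|f'|\le\frac53n^2$ on $[0,1]$. Therefore $\frac16\le10n^2\alpha/\kappa$, which proves the claim.
\end{proof}

\begin{remark}
Let $d=2$, let $a_0$ be independent of time, and use linear elements on a quasi-uniform mesh of size $h$ with backward Euler steps of length $\tau$. Consider the control that equals a hat function $\psi$ during one time step and vanishes otherwise. Test each step with the inverse of the discrete elliptic operator applied to the state $y_j$. Summing gives
\[
\tau\sum_j\|y_j\|^2\le\frac{\tau^2}{2\nu}\|\psi\|_{H^{-1}(\Omega)}^2\le C\tau^2h^4(1+|\log h|).
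\]
Hence $\alpha\le1+C\gamma_d\tau h^2(1+|\log h|)$. While this quantity stays bounded, Theorem~\ref{thm:mesh} matches the order $\sqrt\kappa$ of the constant-penalty method. For comparison, the meshes and weights in the experiments of \cite{SYYY} all satisfy $\gamma_d\tau h^2<4$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

Separating the state equation from the control constraint keeps the linear subproblems of ADMM independent of the active set. We have quantified what this costs in the worst case for methods of the form \eqref{eq:frame}. With prescribed parameters, the optimal error reduction is exactly $q(\kappa)^n$ for every state equation of the model. With the adaptive parameters of Assumption~\ref{ass:ad}, the number of iterations still grows like a power of $\gamma_d$ for the heat equation on a cube, and we have identified the power for the worst reaction coefficient.

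Two questions remain open. For adaptive parameters and a fixed constant $a_0$ on the cube, the exponent of $\gamma_d$ lies between $1/6$ and $(d+2)/(2d+8)$, and we do not know its value. Also, our hard targets depend on $\gamma_d$ and $n$, so the results do not describe the behavior for one fixed target as $\gamma_d\to\infty$.

\end{document}
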